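# Scalarset Abstractions Through Lexicographically Least Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state learner can handle a system with data if an abstraction makes that system look finite and deterministic. Aarts, Heidarian, Kuppens, Olsen and Vaandrager state two theorems to this effect for machines that compare data only for equality. In this article, we derive both properties from one short lemma: the lexicographically least run with a given abstract behavior takes the smallest available value whenever it needs a new one. We obtain the finiteness theorem in full, even without its restriction on stored values. The determinism theorem is false as printed. We prove it under three side conditions, on first occurrences, overwritten values and parameter types, and show that none can be dropped. After a small change to the abstraction, it suffices to add that variables said to record a first occurrence never record a later one.

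## 1 Introduction

Active learning algorithms in the style of Angluin [3] infer finite deterministic machines, whereas software components exchange identifiers drawn from very large domains. The Tomte tool of Aarts et al. [2] bridges this gap with a *mapper*, which remembers the first and last value of each input parameter and replaces data by references to remembered values. Two theorems justify the approach for scalarset Mealy machines that store only first and last occurrences. Theorem 2 of [2] says that the abstraction is equivalent to a finite machine. Theorem 3 of [2] says that the finest abstraction of a deterministic machine behaves deterministically. We regard this pair as the main result of [2].

The proofs are described in [2] as using automorphisms of the data domain [8] and a finite bisimulation quotient. This is a standard method, developed for register automata by Chen, Wang and Yen [5], among others. One proves that transitions are invariant under automorphisms, passes to the quotient, and classifies its states by equality patterns to see that it is finite. Determinism takes a further argument, which builds an automorphism between any two concretizations of an abstract input. (The full version of [2] was not available to us, so our comparison is with this method.)

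In this article, we keep only the invariance step, and only for a swap of two numbers. We show that the least run producing an observation is *greedy*: each input value is either still in use or the smallest available one. Greedy runs use finitely many values, which gives finiteness. They leave no choice of values, which gives determinism. The finite machine is thus a submachine of the abstraction, and no quotient, equality patterns or second symmetry argument are needed. The whole proof is in Section 4 and uses no outside results.

The ingredients have a history. Invariance under renaming and the reuse of forgotten values go back to Kaminski and Francez [9]. Our finiteness proof is a version of the resulting small-domain property, for which see also [7]. Canonical choices of fresh names occur in the neat traces of [1] and, closest to our greedy runs, in the normal forms of Bollig et al. [4], which always use the first free register. Selecting a lexicographically least solution is a familiar way of breaking symmetry [6]. Our contribution is to obtain both theorems from a single such selection.

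The determinism theorem cannot be proved as printed. In particular, the mapper overwrites old values while reading an input, although the machine may still test them. We therefore prove it under conditions (a)–(c) of Section 4. Section 5 gives a counterexample for each omitted condition, and a repaired mapper that needs only (a). It also shows that, given (a) and parameters ranging over all of $\mathbb N$, our version covers up to equivalence every machine for which the printed claim is true.

## 2 Mealy Machines

A *Mealy machine* has inputs, outputs, states, an initial state, and transitions $s\xrightarrow{i/o}s'$. It must be *input enabled*: every reachable state has a transition for every input. It is *deterministic* if that transition is always unique, and *finite* if it has finitely many states and inputs.

A *run* is a finite path of transitions. Its *observation* is the pair formed by its input word and its output word. The observations of a machine are those of the runs from its initial state, and two machines with the same observations are *equivalent*. A machine is *finitary* if it is equivalent to a finite one. It is *behavior deterministic* if it has exactly one observation for each input word. Any machine equivalent to a deterministic one is behavior deterministic.

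## 3 Scalarset Machines and Their Abstractions

We recall the setting of [2]. Fix a finite set $C\subseteq\mathbb N$ of constants and finitely many input terms $a(p_1,\dots,p_k)$ and output terms $b(q_1,\dots,q_m)$, with all event names and parameters distinct. Let $P$ be the set of input parameters. Each $p\in P$ has an arbitrary domain $\mathsf{type}(p)\subseteq\mathbb N$. The symbol $\bot$ means "undefined".

### 3.1 Machines

**Definition 1 (SMM).** A *scalarset Mealy machine* $\mathcal S$ has a finite set $V$ of state variables, a finite set of locations with an initial one, and finitely many transitions
$$\langle l,\ a(p_1,\dots,p_k),\ g,\ \varrho,\ b(u_1,\dots,u_m),\ l'\rangle .$$
The guard $g$ is a Boolean combination of equations between elements of $V\cup C\cup\{\bot,p_1,\dots,p_k\}$. The update $\varrho$ maps $V$ to $V\cup C\cup\{p_1,\dots,p_k\}$, and each $u_i$ lies in $V\cup C$.

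The Mealy machine $[\![\mathcal S]\!]$ has states $(l,\xi)$ with $\xi:V\to\mathbb N\cup\{\bot\}$. It starts in the initial location with all variables undefined. The transition above *fires* from $(l,\xi)$ on input $a(d_1,\dots,d_k)$, where $d_i\in\mathsf{type}(p_i)$, if $g$ holds under $\xi$ and $p_i\mapsto d_i$. The target is $(l',\xi')$, where $\xi'(v)$ is the value of $\varrho(v)$. The output arguments are the values of the $u_i$ under $\xi'$, which must be defined.

As in [2], we assume that $[\![\mathcal S]\!]$ is input enabled. We call $\mathcal S$ *deterministic* if each input fires exactly one transition in each reachable state. This follows from the disjointness of guards required in [2]. We omit the types of state variables and output parameters, since the static typing rules of [2] ensure that they are respected.

**Definition 2 (Restricted SMM).** Let $v$ be a variable that no update copies into another variable.

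- It *records the last occurrence* of $p$ if $\varrho(v)=p$ in all transitions whose input contains $p$, and $\varrho(v)=v$ in all others.
- It *records the first occurrence* of $p$ if $\varrho(v)=p$ in all transitions whose input contains $p$ and whose guard implies $v=\bot$, and $\varrho(v)=v$ in all others.

An SMM is *restricted* if $\varrho(v)=p$ occurs only when $v$ records the first or the last occurrence of $p$.

### 3.2 Mappers

The mapper has variables $W=\{v^f_p,v^l_p\mid p\in P\}$. Its states are the maps $r:W\to\mathbb N\cup\{\bot\}$, and initially all its variables are undefined.

An *abstraction table* $F$ assigns a finite list over $W\cup C$ to each input and output parameter. It is *full* if every list contains all of $W\cup C$, in any order. We write $F(p)_r$ for the list of values of $F(p)$ in state $r$. For a list $\sigma$, let $\mathit{first}(\sigma,d)$ be the least index of $d$ in $\sigma$, counting from 0, or $\bot$ if $d$ does not occur.

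**Definition 3 (Mapper).** On input $a(d_1,\dots,d_k)$ the mapper passes through states $r=r_0,r_1,\dots,r_k$. It obtains $r_j$ from $r_{j-1}$ by storing $d_j$ in $v^l_{p_j}$, and also in $v^f_{p_j}$ if that variable is undefined. The input is abstracted to $a(x_1,\dots,x_k)$ and the ensuing output $b(o_1,\dots,o_m)$ to $b(y_1,\dots,y_m)$, where
$$x_j=\mathit{first}(F(p_j)_{r_{j-1}},d_j),\qquad y_i=\mathit{first}(F(q_i)_{r_k},o_i).$$

**Definition 4 (Abstraction).** The Mealy machine $\alpha_F(\mathcal S)$ has states $(l,\xi,r)$ and starts with both components in their initial states. Its inputs are the finitely many $a(x_1,\dots,x_k)$ with each $x_j$ an index of $F(p_j)$ or $\bot$. Its transitions, which we call *steps*, are of two kinds.

- Each firing from $(l,\xi)$ to $(l',\xi')$ gives a *proper* step from $(l,\xi,r)$ to $(l',\xi',r_k)$, labeled by the abstracted input and output.
- If no concrete input is abstracted to $x$ in $r$, there is an *idle* step from $(l,\xi,r)$ to itself, labeled $x/\bot$.

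We regard a proper step as carrying the transition of $\mathcal S$ and the concrete input that produced it.

*Example 1.* Let $C=\emptyset$ and $\mathsf{type}(p)=\mathbb N$. Consider a machine that answers $a(p)$ with yes if $p=v$ and with no otherwise, and then sets $v:=p$. For $F(p)=v^f_p\,v^l_p$, the input values $7,3,9,9,4$ are abstracted to $\bot,\bot,\bot,1,\bot$.

## 4 Greedy Runs

Two numbers have the same *color* if they belong to the same sets $\mathsf{type}(p)$, $p\in P$. There are finitely many colors, and only one if all types are $\mathbb N$.

**Definition 5 (Greedy step).** Consider a proper step from $(l,\xi,r)$ with input $a(d_1,\dots,d_k)$, guard $g$ and update $\varrho$. The set $K_j$ of numbers that are *live* at position $j$ consists of

- the constants and the numbers stored in $r_{j-1}$, and
- the numbers $\xi(v)$ such that $v$ is in the range of $\varrho$, or occurs in an equation of $g$ with one of $p_j,\dots,p_k$.

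The step is *greedy* if each $d_j$ either belongs to $K_j$ or is the least number of its color outside $K_j$. Idle steps are greedy too. A run is greedy if all its steps are.

Intuitively, a number that is not live can be reused without anyone noticing. In Example 1, the greedy run with the same observation has input values $0,1,2,2,1$.

**Lemma 1.** *For every run of $\alpha_F(\mathcal S)$ there is a greedy run from the same state with the same observation.*

*Proof.* Among the runs from this state with this observation, choose one whose sequence of concrete input values is lexicographically least. It exists because these sequences all have the same length. Suppose one of its steps is not greedy. Then, for some position $j$ of that step, there is an $e<d_j$ of the same color as $d_j$, with $d_j,e\notin K_j$. Let $\pi$ swap $d_j$ and $e$, fixing all other numbers and $\bot$.

The machine and the mapper only copy values and test equalities, and $\pi$ preserves constants and types. So applying $\pi$ to all concrete values in a step, proper or idle, gives a step with the same label. Apply $\pi$ to all steps after the offending one.

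In the offending step, keep the source state and the transition, and apply $\pi$ to the input. This fixes $d_1,\dots,d_{j-1}$, which are stored in $r_{j-1}$. We check that the step still fits.

- The mapper reaches $r_{j-1}=\pi r_{j-1}$ as before and continues through $\pi r_j,\dots,\pi r_k$. It computes the same abstract input.
- The guard still holds. An equation without $p_j,\dots,p_k$ is unaffected. In any other equation both values are replaced by their images under $\pi$, since a state variable in it is undefined or has a live value.
- Each variable read by the update is also undefined or has a live value. So the new valuation is $\pi\xi'$, and the abstract output is unchanged.

The step thus keeps its label and ends in the image of its old target. We have a run with the same observation in which the first changed value drops from $d_j$ to $e$, a contradiction. ∎

Let $\mathcal G$ be the part of $\alpha_F(\mathcal S)$ traversed by greedy runs from the initial state. By Lemma 1, applied to single steps, $\mathcal G$ is input enabled. By the same lemma, **$\mathcal G$ is equivalent to $\alpha_F(\mathcal S)$**. Both theorems follow by inspecting $\mathcal G$. The first is Theorem 2 of [2], without the assumption that $\mathcal S$ is restricted.

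**Theorem 1.** *For every SMM $\mathcal S$ and every table $F$, the abstraction $\alpha_F(\mathcal S)$ is finitary.*

*Proof.* At most $n=|C|+|V|+|W|$ numbers are live at any position. Let $D$ consist of $C$ and the $n+1$ least numbers of each color, or all numbers of that color if there are fewer. In a greedy step, an input value that is not live belongs to $D$. Every other number that is input or stored is a constant or a copy of an earlier value. By induction, states of $\mathcal G$ only hold values from the finite set $D\cup\{\bot\}$. Hence $\mathcal G$ is finite. ∎

The corrected form of Theorem 3 of [2] uses three conditions.

**(a)** In every run from the initial state, a variable that records the first occurrence of $p$ is assigned $p$ only at the first input containing $p$, if at all.

**(b)** No guard for an input $a(p_1,\dots,p_k)$ contains an equation between $p_j$ and a variable that records the last occurrence of $p_i$, where $i<j$.

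**(c)** Any two of the sets $\mathsf{type}(p)\setminus C$, $p\in P$, are equal or disjoint.

Conditions (a) and (c) spell out what the words "first occurrence" and "scalarset" suggest. Condition (b) is a real restriction, though it is vacuous for inputs with at most one parameter.

For a restricted SMM satisfying (a), every reachable state $(l,\xi,r)$ satisfies
$$
\xi(v)\in\begin{cases}
\{r(v^l_p)\}&\text{if $v$ records the last occurrence of $p$,}\\
\{r(v^f_p),\bot\}&\text{if $v$ records the first occurrence of $p$,}\\
C\cup\{\bot\}&\text{if $v$ records no occurrence.}
\end{cases}\tag{1}
$$
In the first case, $v$ and $v^l_p$ receive the same assignments. In the second, $v$ can only be set together with $v^f_p$, which never changes afterwards. In the third, $v$ is only assigned constants and variables of the same kind.

**Theorem 2.** *Let $\mathcal S$ be a deterministic restricted SMM satisfying (a)–(c), and let $F$ be full. Then $\alpha_F(\mathcal S)$ is behavior deterministic.*

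*Proof.* In a proper step of $\mathcal G$, the set $K_j$ consists exactly of the numbers in $F(p_j)_{r_{j-1}}$. Indeed, by (1), a number $\xi(v)$ can be missing from this list only if $v$ records the last occurrence of some $p_i$ with $i<j$. Such a $v$ is not in the range of $\varrho$, by Definition 2, and is not compared with $p_j,\dots,p_k$, by (b).

Now fix a state of $\mathcal G$ and an abstract input $a(x_1,\dots,x_k)$. If there is an idle step, it is the only step. Otherwise the values of a greedy step are forced one after another, as $d_1,\dots,d_{j-1}$ determine $r_{j-1}$ and hence $K_j$:

- If $x_j$ is an index, then $d_j$ is that entry of $F(p_j)_{r_{j-1}}$.
- If $x_j=\bot$, then $d_j\in\mathsf{type}(p_j)\setminus K_j$. This set has a single color by (c), so $d_j$ is its minimum.

Since $\mathcal S$ is deterministic, the concrete input determines the step. Hence $\mathcal G$ is deterministic. ∎

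These theorems give the termination argument for abstraction refinement in [2]. There the output lists are full from the start, and each refinement adds a new entry to an input list. Every abstraction along the way is finitary. For $\mathcal S$ as in Theorem 2, a behavior deterministic one is reached after at most $|P|(|W|+|C|)$ refinements.

## 5 Counterexamples and a Refined Mapper

This section explains the hypotheses of Theorem 2. The proofs above do not depend on it.

### 5.1 No Condition Can Be Dropped

In each example, $C=\emptyset$, the table is full, and the SMM is deterministic and restricted. Each violates just one of (a)–(c), and each contradicts Theorem 3 of [2] as printed. Types are $\mathbb N$ unless stated otherwise.

*Example 2 (Condition (a)).* Use three locations and one input $a(p)$. The machine ignores its first input. It stores the second in $v$ under the guard $v=\bot$, leaving $v$ unchanged under the complementary guard. It answers no to both inputs, and from then on reports whether $p=v$. With "implies" read as logical implication, $v$ records the first occurrence of $p$ in the sense of Definition 2. The value sequences $1,2,3,2$ and $1,2,3,4$ are both abstracted to $a(\bot)^4$, but their last outputs differ.

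*Example 3 (Condition (b)).* Use one location and one input $a(p_1,p_2)$. The machine reports whether $p_2=v$ and sets $v:=p_1$. The words
$$a(1,2)\,a(3,4)\,a(5,3)\qquad\text{and}\qquad a(1,2)\,a(3,4)\,a(5,6)$$
end with outputs yes and no, respectively. Both are abstracted to $a(\bot,\bot)^3$, because the mapper replaces 3 by 5 before it examines the last value.

*Example 4 (Condition (c)).* The machine always answers ok. Its inputs are $a(p)$ and $a'(p')$, with $\mathsf{type}(p)=\{0,1\}$ and $\mathsf{type}(p')=\{1\}$. Let $m$ be the smaller of the indices of $v^f_p$ and $v^l_p$ in $F(p')$. After $a(\bot)$, the abstract input $a'(m)$ yields ok if the first value was 1, and $\bot$ if it was 0.

### 5.2 Removing Conditions (b) and (c)

Both conditions disappear if the mapper consults its old state throughout an input and also reports colors. Define $\alpha^+_F(\mathcal S)$ like $\alpha_F(\mathcal S)$, but with abstract input values
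$$x_j=\bigl(\mathit{first}(\sigma_j,d_j),\ \text{color of }d_j\bigr),\qquad \sigma_j=F(p_j)_r\,d_1\cdots d_{j-1}.$$
The abstract alphabet is still finite, and the mapper has the same states as before.

**Theorem 3.** *Let $\mathcal S$ be a deterministic restricted SMM satisfying (a), and let $F$ be full. Then $\alpha^+_F(\mathcal S)$ is finitary and behavior deterministic.*

*Proof.* Redefine $K_j$ as the set of numbers in $\sigma_j$. By (1), in a step from a reachable state, a swap of two numbers outside $K_j$ fixes the entire source state and $d_1,\dots,d_{j-1}$. So Lemma 1 holds for runs from reachable states: in its proof, simply apply $\pi$ to the offending step and all later ones.

The greedy part is finite as in Theorem 1, with $n=|C|+|W|+|P|$. It is deterministic because $x_j$ either points to $d_j$ in $\sigma_j$, or forces $d_j$ to be the least number of the reported color outside $\sigma_j$. ∎

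### 5.3 A Converse for the Original Mapper

For the unchanged mapper and types $\mathbb N$, condition (b) excludes no behavior that could have been covered.

**Proposition 1.** *Let all types be $\mathbb N$, let $F$ be full, and let $\mathcal S$ be a deterministic restricted SMM satisfying (a). Then $\alpha_F(\mathcal S)$ is behavior deterministic if and only if $[\![\mathcal S]\!]$ is equivalent to $[\![\mathcal S']\!]$ for some deterministic restricted SMM $\mathcal S'$ satisfying (a) and (b).*

*Proof.* The observations of $\alpha_F(\mathcal S)$ depend only on those of $[\![\mathcal S]\!]$, so "if" follows from Theorem 2.

Conversely, take a finite machine $\mathcal H$ equivalent to $\alpha_F(\mathcal S)$, by Theorem 1. Keep one transition for each state and input. By behavior determinism, no observation is lost. Let $\mathcal S'$ have the states of $\mathcal H$ as locations and $W$ as variables. For each transition of $\mathcal H$ labeled $a(x_1,\dots,x_k)/b(y_1,\dots,y_m)$ with all $y_i\ne\bot$, and each $Z\subseteq\{1,\dots,k\}$, give $\mathcal S'$ the following transition between the same locations.

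- The update assigns $p_i$ to $v^l_{p_i}$ for all $i\le k$, and to $v^f_{p_i}$ for $i\in Z$. Other variables are unchanged.
- The guard says that $Z=\{i\mid v^f_{p_i}=\bot\}$ and that the input is abstracted to $a(x_1,\dots,x_k)$. The latter is expressed by comparing each $p_j$ with the entries of $F(p_j)$, where a variable that the update sets to $p_i$ with $i<j$ is replaced by $p_i$.
- The $i$th output argument is entry $y_i$ of $F(q_i)$.

Discard transitions with unsatisfiable guards. Then $\mathcal S'$ has disjoint guards for each location and input term, is restricted, and satisfies (a) and (b).

We show by induction along any concrete input word that $\mathcal S'$ tracks the states of the mapper and of $\mathcal H$. At the next input, $\mathcal H$ returns the abstraction of the output of $\mathcal S$. By (1), each value in that output occurs in the corresponding full list, so each $y_i$ is an index pointing to it. Hence $\mathcal S'$ fires exactly one transition, gives the same output as $\mathcal S$, and continues to track both states. ∎
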